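\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Nat}{\mathcal{N}_{\mathcal{K}}(D)}
\newcommand{\BL}{B\!L_k}
\newcommand{\bs}{\boldsymbol}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\isdef}{\mathrel{\mathrel{\mathop:}=}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[A short proof of the error estimate for universal Kriging]
{A short proof of the error estimate for polyharmonic splines and
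universal Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error estimate of Avesani, Kempf, Multerer and
Wendland for the approximation of noisy scattered data by polyharmonic splines
on bounded Lipschitz domains. All Sobolev semi-norms in the original statement
are covered, including those of fractional order. The original proof quotes a
sampling inequality, which carries most of the work. We prove this inequality
by comparing a function with its value at the nearest data site. A H\"older
estimate on balls whose radius is a large multiple of the fill distance shows
that the difference can be absorbed. The argument needs no local polynomial
reproduction and no covering of the domain, and it rests on textbook facts
about Sobolev spaces only. We also give brief proofs of the two accompanying
results, namely the asymptotic smoothness of the kernels and the positive
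definiteness of the reduced system in samplet coordinates.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Universal Kriging with a polyharmonic spline as generalized covariance
reconstructs a function from noisy values at scattered sites. Avesani, Kempf,
Multerer and Wendland \cite{AKMW} have recently proposed a fast solver for this
problem, based on samplets. Their main approximation result,
\cite[Theorem 2.9]{AKMW}, bounds the error of the predictor in terms of the
fill distance, the regularization parameter and the noise.

Their proof combines the representer theorem, a splitting of the error into a
signal part and a noise part, and two applications of a \emph{sampling
inequality} of Arcang\'eli, L\'opez de Silanes and Torrens \cite{ALT07,ALT12}.
The geometry of the sites and every power of the fill distance enter through
this inequality, which is quoted without proof. A simpler proof of the error
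estimate must therefore include a simpler proof of the sampling inequality.

\subsection{Literature review}
Bounds for Sobolev functions with scattered zeros originate with Duchon
\cite{Duchon}. They were developed into sampling inequalities in
\cite{NWW,WR,Madych,ALT07,ALT12}. For their use in the analysis of smoothing
splines and penalized least squares, see \cite{Utreras,WR,ALT07} and, more
recently, \cite{FW} and the work of Le Gia et al.\ followed in
\cite[Section 2.3]{AKMW}. The standard proof covers the domain by small
patches with controlled shape and overlap. On each patch, one shows that the
data sites determine polynomials in a uniformly stable way and applies a
Bramble--Hilbert type estimate. The local bounds are then summed, which takes
additional care for the nonlocal semi-norms of fractional order.

Closer to our argument is a second line of work, from irregular sampling
theory. There, a function is compared with a step function built from its
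samples, see Feichtinger and Gr\"ochenig \cite{FG}. The nearest precedent
known to us is Pesenson's Poincar\'e-type inequality on manifolds, see
\cite{Pesenson} and \cite[Lemma 5.4]{FFP}. Its proof uses Taylor expansions
around a lattice of sites, a covering of finite multiplicity and interpolation
inequalities for the intermediate derivatives, after which the term of lowest
order is absorbed. We take the step function and the idea of absorption from
these works. H\"older continuity was used to control a function by its nodal
values by Foias and Temam \cite{FT}, and scaled Sobolev norms are familiar
from multiscale approximation, see \cite{Wendland10}.

\subsection{The approach taken}
Let $h$ be the fill distance and $k>d/2$ the order of smoothness. We work with
the norm $(\|f\|_{L_2}^2+\delta^{2k}|f|_{\BL}^2)^{1/2}$ at a scale
$\delta\ge h$. Replacing $f$ by its value at the nearest site causes an
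$L_2$-error of at most $C(h/\delta)^{1/2}$ times this norm. If $\delta$ is a
large fixed multiple of $h$, the error can be absorbed. The full order $h^k$
then comes from the weight $\delta^{2k}$ in the norm, although the
approximation itself is only piecewise constant.

\subsection{Contributions}
The results below are essentially those of \cite{AKMW} and its sources. This
article contributes the following proofs.
\begin{itemize}
\item We prove \cite[Theorem 2.9 and Corollary 2.10]{AKMW} together with the
  required sampling inequality. One H\"older estimate and Fubini's theorem
  take the place of patches, polynomial approximation and estimates of
  intermediate derivatives. The representer theorem and the splitting of the
  error are not needed either.
\item We obtain the asymptotic smoothness of polyharmonic splines and
  multiquadrics, \cite[Corollary 3.6]{AKMW}, from Cauchy's estimate instead of
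  an induction based on Fa\`a di Bruno's formula.
\item We read off the null-space reduction and \cite[Theorem 3.7]{AKMW} from
  the construction of samplets. The original argument is already short, and we
  only remove its appeal to discrete orthogonal polynomials.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:kriging} fixes the setting and contains the entire proof of
the error estimate. Section~\ref{sec:samplets} treats the two results behind
the samplet solver, and Section~\ref{sec:conclusion} concludes.

\section{Universal Kriging and its approximation error}\label{sec:kriging}

\subsection{Universal Kriging}
Let $D\subset\R^d$ be a bounded Lipschitz domain and let $p_1,\dots,p_n$ be a
basis of the space $\Pcal_q$ of polynomials of degree at most $q$. We write
$L$ for the space of finite linear combinations of point evaluations in $D$
that annihilate $\Pcal_q$. A continuous symmetric kernel
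$\Kcal\colon D\times D\to\R$ is \emph{$\Pcal_q$-conditionally positive
definite} (CPD) if
\[
  \Big\langle\sum_i a_i\delta_{\bs u_i},\sum_j b_j\delta_{\bs v_j}
  \Big\rangle_{\Kcal}\isdef\sum_{i,j}a_ib_j\Kcal(\bs u_i,\bs v_j)
\]
is an inner product on $L$. It is conditionally positive semidefinite if this
form is positive semidefinite on $L$.

Let $X=\{\xx_1,\dots,\xx_N\}\subset D$ be \emph{$\Pcal_q$-unisolvent}, meaning
that $\bs P\isdef[p_j(\xx_i)]\in\R^{N\times n}$ has rank $n$, and put
$\bs K\isdef[\Kcal(\xx_i,\xx_j)]\in\R^{N\times N}$. For data $\bs y\in\R^N$
and a parameter $\nu\ge0$, the Kriging predictor is
\begin{equation}\label{eq:mu}
  \mu\isdef\sum_{i=1}^Nc_i\Kcal(\cdot,\xx_i)+\sum_{j=1}^nd_jp_j,
\end{equation}
with coefficients given by the saddle-point system
\begin{equation}\label{eq:saddle}
  (\bs K+\nu^2\bs I)\bs c+\bs P\bs d=\bs y,\qquad
  \bs P^\intercal\bs c=\bs 0.
\end{equation}
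This system is uniquely solvable for a CPD kernel. Indeed, if $\bs y=\bs0$,
then multiplication by $\bs c^\intercal$ gives $\bs c=\bs0$, and unisolvency
gives $\bs d=\bs0$.

\subsection{Native spaces and Sobolev spaces}
The \emph{native space} $\Nat$ of a CPD kernel consists of all $f\in C(D)$
for which
\[
  |f|_{\Nat}\isdef\sup_{\lambda\in L\setminus\{0\}}
  \frac{|\lambda(f)|}{\|\lambda\|_{\Kcal}}
\]
is finite. For an open set $\Omega\subseteq\R^d$, the \emph{Beppo-Levi space}
$\BL(\Omega)$ consists of the locally integrable functions whose weak
derivatives of order $k$ lie in $L_2(\Omega)$. Its semi-norm is given by
\[
  |f|_{\BL(\Omega)}^2\isdef\sum_{|\bs\alpha|=k}\frac{k!}{\bs\alpha!}
  \|\partial^{\bs\alpha}f\|_{L_2(\Omega)}^2 .
\]
Throughout, $k>d/2$ is an integer. We call $\Kcal$ a \emph{CPD kernel of
$\BL(D)$} if it is $\Pcal_{k-1}$-CPD and $\Nat=\BL(D)$ with equivalent
semi-norms. This is the hypothesis of \cite[Theorem 2.9]{AKMW}. The standard
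example is the polyharmonic spline $\pm\|\xx-\bs z\|_2^{2k-d}$, multiplied by
$\log\|\xx-\bs z\|_2$ if $d$ is even, see \cite[Chapter 10]{Wendland04}.

Errors are measured in the usual semi-norms $|\cdot|_{W^s_r}$, which are those
of Slobodeckij if $s\notin\N_0$. We write $H^k=W^k_2$ and call a pair $(r,s)$
\emph{admissible} if
\[
  1\le r\le\infty,\qquad 0\le s\le k-d(1/2-1/r)_+,
\]
where, for $r=\infty$, we require that $s$ is an integer and $s<k-d/2$. Every
pair allowed in \cite[Theorem 2.9]{AKMW} is admissible.

Let $B$ be the open unit ball in $\R^d$ and $|B|$ its volume. For $\delta>0$,
we introduce the scaled norm
\[
  \tn{f}_{\delta,\Omega}^2\isdef
  \|f\|_{L_2(\Omega)}^2+\delta^{2k}|f|_{\BL(\Omega)}^2 .
\]
We use three textbook facts, none of which involves a set of data sites.
\begin{enumerate}
\item[(S1)] \emph{Equivalent norms.} If $\Omega$ is a bounded Lipschitz
  domain, then $\BL(\Omega)=H^k(\Omega)$ and $\tn{\cdot}_{1,\Omega}$ is an
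  equivalent norm on $H^k(\Omega)$, see \cite[Section 1.1.11]{Mazya}. By
  Plancherel's theorem, the norm equivalence also holds on $H^k(\R^d)$.
\item[(S2)] \emph{Extension.} There is a linear operator $E$ with
  $(Ef)|_D=f$ which is bounded from $L_2(D)$ to $L_2(\R^d)$ and from $H^k(D)$
  to $H^k(\R^d)$, see \cite[Chapter VI, Theorem 5]{Stein}. After
  multiplication by a cutoff function, all $Ef$ vanish outside a fixed ball.
\item[(S3)] \emph{Embeddings.} Since $k-d/2\ge1/2$, we have
  $H^k(B)\hookrightarrow C^{0,1/2}(\overline B)$. If $(r,s)$ is admissible and
  $t=\min\{2,r\}$, then $W^k_t(\R^d)\hookrightarrow W^s_r(\R^d)$. See
  \cite[Theorems 5.4 and 7.58]{Adams} and, for $r\le2$,
  \cite[Proposition 2.2]{DPV}.
\end{enumerate}
Functions in $H^k$ are identified with their continuous representatives. A
change of variables gives
\begin{equation}\label{eq:scaling}
  \tn{F(\xx+\delta\,\cdot)}_{1,\Omega}^2
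  =\delta^{-d}\tn{F}_{\delta,\xx+\delta\Omega}^2 .
\end{equation}
Moreover, (S1) and (S2) show that, for $f\in\BL(D)$ and $0<\delta\le1$,
\begin{equation}\label{eq:extension}
  \tn{Ef}_{\delta,\R^d}^2
  \le C\|f\|_{L_2(D)}^2+C\delta^{2k}\big(\|f\|_{L_2(D)}^2+|f|_{\BL(D)}^2\big)
  \le 2C\tn{f}_{\delta,D}^2,
\end{equation}
where $C$ does not depend on $\delta$.

\subsection{Error estimation}
We abbreviate the fill distance and the discrete norm by
\[
  h\isdef\sup_{\xx\in D}\min_{1\le i\le N}\|\xx-\xx_i\|_2,\qquad
  \|f\|_{\ell_2(X)}^2\isdef\sum_{i=1}^N|f(\xx_i)|^2 .
\]
We begin with the usual stability bound for penalized least squares, compare
\cite{WR} and \cite[Lemma 2.7]{AKMW}. It can be read off from the linear
system.

\begin{lemma}\label{lem:stability}
Let $\Kcal$ be CPD, $Z\in\Nat$ and $\nu>0$. Let $\mu$ be the predictor
\eqref{eq:mu} for the data $y_i=Z(\xx_i)+\varepsilon_i$, and set
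$M\isdef|Z|_{\Nat}+\|\bs\varepsilon\|_2/\nu$. Then $\mu\in\Nat$ and
\[
  |Z-\mu|_{\Nat}\le2M,\qquad\|Z-\mu\|_{\ell_2(X)}\le2\nu M .
\]
\end{lemma}

\begin{proof}
The functional $\lambda\isdef\sum_ic_i\delta_{\xx_i}$ belongs to $L$. Put
$A\isdef(\|\lambda\|_{\Kcal}^2+\nu^2\|\bs c\|_2^2)^{1/2}$. Multiplying the
first equation in \eqref{eq:saddle} by $\bs c^\intercal$, we find
\[
  A^2=\lambda(Z)+\bs c^\intercal\bs\varepsilon
  \le\|\lambda\|_{\Kcal}|Z|_{\Nat}+\|\bs c\|_2\|\bs\varepsilon\|_2\le AM,
\]
so that $A\le M$. Since $\kappa(\mu)=\langle\kappa,\lambda\rangle_{\Kcal}$ for
all $\kappa\in L$, we have $|\mu|_{\Nat}\le\|\lambda\|_{\Kcal}\le M$, and the
first bound follows. By \eqref{eq:saddle}, the values of $Z-\mu$ on $X$ form
the vector $\nu^2\bs c-\bs\varepsilon$, whose norm is at most
$\nu A+\|\bs\varepsilon\|_2\le2\nu M$.
\end{proof}

Next, we prove the sampling inequality. The first step of the proof is the
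only place where the geometry of the sites is used.

\begin{theorem}\label{thm:sampling}
There is $h_0=h_0(D,k)>0$ with the following property. Let $(r,s)$ be
admissible and $\gamma\isdef\max\{2,r\}$. Then, for all finite $X\subset D$
with $h\le h_0$ and all $f\in\BL(D)$,
\[
  |f|_{W^s_r(D)}\le C\,h^{d/\gamma-s}
  \big(h^{k-d/2}|f|_{\BL(D)}+\|f\|_{\ell_2(X)}\big),
\]
where $C=C(D,k,r,s)$.
\end{theorem}

\begin{proof}
\emph{Step 1: absorption.} Let $F\isdef Ef$ and $h\le\delta\le1$. For
$\xx\in D$, let $\pi(\xx)$ be the site nearest to $\xx$, with ties resolved by
the smallest index. We apply the H\"older embedding in (S3) to
$F(\xx+\delta\,\cdot)$ at the points $\bs0$ and $(\pi(\xx)-\xx)/\delta$, whose
distance is at most $h/\delta\le1$. By (S1) and \eqref{eq:scaling}, this gives
\[
  |f(\xx)-f(\pi(\xx))|^2
  \le C\,\frac h\delta\,\delta^{-d}\,\tn{F}_{\delta,\xx+\delta B}^2 .
\]
Fubini's theorem yields
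$\int_{\R^d}\tn{F}_{\delta,\xx+\delta B}^2\,d\xx
=|B|\delta^d\tn{F}_{\delta,\R^d}^2$. Integrating over $\xx\in D$ and using
\eqref{eq:extension}, we therefore obtain
\begin{equation}\label{eq:key}
  \|f-f\circ\pi\|_{L_2(D)}^2\le C_0\,\frac h\delta\,\tn{f}_{\delta,D}^2,
\end{equation}
where $C_0\ge1$ depends only on $D$ and $k$. Each cell $\pi^{-1}(\xx_i)$ lies
in a ball of radius $h$, so that
$\|f\circ\pi\|_{L_2(D)}^2\le|B|h^d\|f\|_{\ell_2(X)}^2$. Consequently,
\[
  \tn{f}_{\delta,D}^2\le2C_0\,\frac h\delta\,\tn{f}_{\delta,D}^2
  +2|B|h^d\|f\|_{\ell_2(X)}^2+\delta^{2k}|f|_{\BL(D)}^2 .
\]
Now set $h_0\isdef1/(4C_0)$ and $\delta\isdef4C_0h\in[h,1]$. The first term on
the right is then half of the left-hand side, which is finite by (S1). Hence,
\begin{equation}\label{eq:L2}
  \tn{f}_{h,D}\le\tn{f}_{\delta,D}
  \le C\big(h^k|f|_{\BL(D)}+h^{d/2}\|f\|_{\ell_2(X)}\big).
\end{equation}

\emph{Step 2: rescaling.} Let $t\isdef\min\{2,r\}$. The function
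$G\isdef F(h\,\cdot)$ vanishes outside a ball of volume $Ch^{-d}$. H\"older's
inequality, followed by (S1), \eqref{eq:scaling} and \eqref{eq:extension},
gives
\[
  \|G\|_{W^k_t(\R^d)}\le Ch^{d/2-d/t}\|G\|_{H^k(\R^d)}
  \le Ch^{-d/t}\tn{f}_{h,D}.
\]
By the homogeneity of the semi-norm under dilations and by (S3),
\[
  |f|_{W^s_r(D)}\le|F|_{W^s_r(\R^d)}=h^{d/r-s}|G|_{W^s_r(\R^d)}
  \le Ch^{d/r-d/t-s}\tn{f}_{h,D}.
\]
Since $1/r-1/t=1/\gamma-1/2$, the claim follows from \eqref{eq:L2}.
\end{proof}

The two results combine to give \cite[Theorem 2.9]{AKMW}.

\begin{theorem}\label{thm:error}
Let $D\subset\R^d$ be a bounded Lipschitz domain, let $k>d/2$ be an integer
and let $\Kcal$ be a CPD kernel of $\BL(D)$. Let $(r,s)$ be admissible and
$\gamma=\max\{2,r\}$. There are constants $h_0=h_0(D,k)>0$ and
$C=C(D,k,\Kcal,r,s)$ such that the following holds for every
$\Pcal_{k-1}$-unisolvent set $X\subset D$ with $h\le h_0$, every $\nu>0$,
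every $Z\in\BL(D)$ and every $\bs\varepsilon\in\R^N$. The predictor
\eqref{eq:mu} for the data $y_i=Z(\xx_i)+\varepsilon_i$ satisfies
\begin{equation}\label{eq:error}
  |Z-\mu|_{W^s_r(D)}\le C\,h^{d/\gamma-s}\big(h^{k-d/2}+\nu\big)
  \Big(|Z|_{\BL(D)}+\frac{\|\bs\varepsilon\|_2}{\nu}\Big).
\end{equation}
In particular, if $\bs\varepsilon$ is random, then
\begin{equation}\label{eq:expected}
\begin{aligned}
  \Ebb\big[|Z-\mu|_{W^s_r(D)}\big]
  &\le C\Big(h^{k-s-d(1/2-1/r)_+}+\nu h^{d/\gamma-s}\Big)|Z|_{\BL(D)}\\
  &\quad+C\Big(\frac1\nu h^{k-s-d(1/2-1/r)_+}+h^{d/\gamma-s}\Big)
  \Ebb\big[\|\bs\varepsilon\|_2\big].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sampling} to $f=Z-\mu$ and insert the bounds of
Lemma~\ref{lem:stability}. As $|\cdot|_{\Nat}$ and $|\cdot|_{\BL(D)}$ are
equivalent by hypothesis, this gives \eqref{eq:error}. To obtain
\eqref{eq:expected}, multiply out, use $d/2-d/\gamma=d(1/2-1/r)_+$ and take
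expectations.
\end{proof}

\begin{remark}
The wording of \cite[Theorem 2.9]{AKMW} does not display the dependence of $C$
on the pair $(r,s)$, but this dependence cannot be dropped. For instance, if
$Z-\mu$ is not constant, then $|Z-\mu|_{W^s_2(D)}\to\infty$ as $s\uparrow1$,
see \cite{BBM}, while the powers of $h$ remain bounded.
\end{remark}

For $N\ge2$, let $q_X\isdef\frac12\min_{i\ne j}\|\xx_i-\xx_j\|_2$ be the
separation radius and $\rho\isdef h/q_X$ the mesh ratio. We recover
\cite[Corollary 2.10]{AKMW} by the same volume argument as there.

\begin{corollary}
In Theorem~\ref{thm:error}, let $\varepsilon_i\sim\mathcal N(0,\nu^2)$ for
$i=1,\dots,N$. Then
\[
  \Ebb\big[|Z-\mu|_{W^s_r(D)}\big]
  \le C\Big(h^{k-s-d(1/2-1/r)_+}+\nu h^{d/\gamma-s}\Big)
  \Big(|Z|_{\BL(D)}+\rho^{d/2}h^{-d/2}\Big).
\]
\end{corollary}

\begin{proof}
The balls $\xx_i+q_XB$ are disjoint and lie in a ball of radius $2\diam(D)$,
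so that $N\le C(\rho/h)^d$. Insert
$\Ebb[\|\bs\varepsilon\|_2]\le(\Ebb[\|\bs\varepsilon\|_2^2])^{1/2}=\nu\sqrt N$
into \eqref{eq:expected}.
\end{proof}

\section{The saddle-point system in samplet coordinates}\label{sec:samplets}

\subsection{Samplets and asymptotic smoothness}\label{subsec:samplets}
We recall the construction of Harbrecht and Multerer \cite{HM}. Fix
$\hat q\ge q$, order the $\hat n$ monomials of degree at most $\hat q$ by
increasing degree, and traverse a cluster tree for $X$ from the leaves to the
root. A leaf starts from the point evaluations at its sites, and any other
cluster starts from the functionals handed up by its children. The cluster
forms the matrix $\bs M$ whose entry $(i,j)$ is the value of its $i$-th
functional on the $j$-th monomial. It computes a QR decomposition
$\bs M=\bs Q\bs U$ and recombines its functionals by the orthogonal matrix
$\bs Q^\intercal$. Since $\bs U$ vanishes below the diagonal,
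\begin{equation}\label{eq:triangular}
  \text{the $i$-th new functional annihilates the $j$-th monomial whenever }
  j<i.
\end{equation}
The new functionals with $i\le\hat n$ are the \emph{scaling distributions} of
the cluster and are handed up. The others are \emph{samplets}. The rows of the
\emph{samplet transform} $\bs T\in\R^{N\times N}$ are the coefficient vectors
of the scaling distributions of the root, followed by those of all samplets.
As a product of orthogonal matrices, $\bs T$ is orthogonal.

The compression of $\bs T\bs K\bs T^\intercal$ in \cite{AKMW} rests on a known
theorem, quoted there as Theorem 3.2, which we neither use nor reprove. It
requires the kernel to be \emph{asymptotically smooth}, that is, to obey a
bound of the form \eqref{eq:smooth} below, with some constant in place of $5$.
Holomorphic extension is a standard way to obtain such bounds, compare
\cite[Appendix E]{Hackbusch}, and it treats all kernels of \cite{AKMW} at
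once.

\begin{theorem}\label{thm:smooth}
Let $g$ be holomorphic in the half-plane $\operatorname{Re}w>0$ and bounded on
its bounded subsets, and let $\Kcal(\xx,\bs z)=g(\|\xx-\bs z\|_2^2)$ for
$\xx\ne\bs z$. Then there is $C>0$ such that
\begin{equation}\label{eq:smooth}
  \big|\partial_{\xx}^{\bs\alpha}\partial_{\bs z}^{\bs\beta}
  \Kcal(\xx,\bs z)\big|\le C\,(|\bs\alpha|+|\bs\beta|)!\,
  \bigg(\frac5{\|\xx-\bs z\|_2}\bigg)^{|\bs\alpha|+|\bs\beta|}
\end{equation}
for all $\bs\alpha,\bs\beta\in\N_0^d$ and all distinct $\xx,\bs z\in D$. This
applies to the polyharmonic splines, where $g(w)=\pm w^{\ell/2}$ or
$g(w)=\pm\frac12w^{\ell/2}\log w$ with $\ell>0$, and to the multiquadrics,
where $g(w)=\pm(c^2+w)^b$ with $b,c>0$.
\end{theorem}

\begin{proof}
As $\Kcal$ depends only on $\bs u\isdef\xx-\bs z$, we may assume
$\bs\beta=\bs0$. Put $R\isdef\|\bs u\|_2$ and $m\isdef|\bs\alpha|$. For
$\bs\zeta\in\mathbb C^d$ with $\|\bs\zeta\|_2\le R/3$, the polynomial
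$w(\bs\zeta)\isdef\sum_i(u_i+\zeta_i)^2$ satisfies
$|w(\bs\zeta)-R^2|\le\frac79R^2$. Hence $g\circ w$ is holomorphic near this
ball, and on the ball it is bounded by
\[
  C\isdef\sup\{|g(w)|:\operatorname{Re}w>0,\ |w|\le2\diam(D)^2\}.
\]
This settles $m=0$. For $m\ge1$, the ball contains the polydisc with radii
$\frac R3\sqrt{\alpha_i/m}$. Cauchy's estimate in the variables with
$\alpha_i>0$ gives
\[
  |\partial_{\xx}^{\bs\alpha}\Kcal(\xx,\bs z)|
  \le C\Big(\frac3R\Big)^m m^{m/2}
  \prod_{\alpha_i>0}\frac{\alpha_i!}{\alpha_i^{\alpha_i/2}}
  \le C\Big(\frac3R\Big)^m\sqrt{m^m\bs\alpha!}
  \le C\Big(\frac{3\sqrt e}R\Big)^m m!,
\]
where we used $\alpha_i!\le\alpha_i^{\alpha_i}$, $\bs\alpha!\le m!$ and
$m^m\le e^mm!$. Finally, $3\sqrt e<5$.
\end{proof}

\subsection{Null-space reduction}
Let $\bs T_P$ consist of the first $n=\dim\Pcal_q$ rows of $\bs T$ and
$\bs T_\Psi$ of the remaining ones. The following reduction, due to
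\cite[Section 3.2]{AKMW}, is an instance of the null-space method \cite{BGL}.
An earlier version with a multilevel basis appears in \cite{CLE}.

\begin{theorem}\label{thm:reduction}
Let $X$ be $\Pcal_q$-unisolvent and let $\Kcal$ be $\Pcal_q$-conditionally
positive (semi-)definite. Then
$\bs K_{\Psi\Psi}\isdef\bs T_\Psi\bs K\bs T_\Psi^\intercal$ is symmetric
positive (semi-)definite. The matrix $\bs R\isdef\bs T_P\bs P$ is invertible,
and it is upper triangular if $p_1,\dots,p_n$ are the ordered monomials. The
system \eqref{eq:saddle} is equivalent to
\[
  \bs c=\bs T_\Psi^\intercal\bs c_\Psi,\qquad
  (\bs K_{\Psi\Psi}+\nu^2\bs I)\bs c_\Psi=\bs T_\Psi\bs y,\qquad
  \bs R\bs d=\bs T_P(\bs y-\bs K\bs c).
\]
\end{theorem}

\begin{proof}
The first $n$ monomials span $\Pcal_q$. Thus \eqref{eq:triangular} gives
$\bs T_\Psi\bs P=\bs0$ and, for the monomial basis, the triangular form of
$\bs R$. As $\bs T\bs P$ has rank $n$, the matrix $\bs R$ is invertible. The
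$N-n$ orthonormal columns of $\bs T_\Psi^\intercal$ lie in
$\ker\bs P^\intercal$, which has dimension $N-n$, and so they form a basis of
it. Hence $\bs K_{\Psi\Psi}$ is the matrix of the quadratic form
$\bs c^\intercal\bs K\bs c$ on $\ker\bs P^\intercal$, which is positive
(semi-)definite by assumption. Moreover, the constraint in \eqref{eq:saddle}
means that $\bs c=\bs T_\Psi^\intercal\bs c_\Psi$ for some $\bs c_\Psi$.
Multiplying the first equation in \eqref{eq:saddle} by the invertible matrix
$\bs T$ and using $\bs T_P\bs T_\Psi^\intercal=\bs0$ gives the other two
equations.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The error estimate for universal Kriging with polyharmonic splines follows
from two short computations. Testing the saddle-point system with its own
solution bounds the error at the sites and in the native space. The
nearest-site estimate \eqref{eq:key}, at a scale proportional to the fill
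distance, transfers these bounds to the whole domain. The boundary enters only
through the standard facts (S1) and (S2), and all semi-norms, of integer or
fractional order, are reached by a single dilation. The two results behind the
samplet solver reduce to Cauchy's estimate and to the triangular form of a QR
factor.

\end{document}
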